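\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\that}{\widehat{\theta}_n}

\begin{document}
\begin{center}
{\bf\LARGE Statistical and Computational Complexities of\\[2mm]
One-Step Estimation in Singular Models}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We extend Le Cam's one-step theorem to singular statistical models. Consider any well-specified real analytic likelihood or least-squares model that satisfies a moment condition. The loss may be nonconvex, the Fisher information may degenerate to different orders in different directions, and the true parameters may form a singular variety. We study a version of Fisher scoring that takes its step in the space of predictions and then refits the parameter on a small subsample. From a local initialization, it returns an estimator whose excess risk is asymptotically stochastically dominated by $\chi^2_r/(2n)$, where $n$ is the sample size and $r$ is the dimension of the model. Its total cost is $n+o(n)$ single-observation gradients, which is the cost of one iteration of gradient descent. Both leading constants are those of regular models, whatever the singularity. The same pass over the data yields a confidence set with chi-squared calibration. The theory applies to over-specified low-rank matrix factorization, factor analysis, and Gaussian mixtures and mixed linear regressions with any number of components.
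\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be i.i.d.\ observations from a model with unknown parameter $\theta^*\in\R^d$. Estimators of $\theta^*$ are usually computed by applying an iterative method to
\begin{align}
\min_{\theta}\ f_n(\theta):=\frac1n\sum_{i=1}^n\ell(\theta,X_i).
\end{align}
Write $f=\E f_n$ for the population loss and $K(\theta)=f(\theta)-f(\theta^*)$ for the excess risk. For the negative log-likelihood, $K$ is the Kullback--Leibler divergence from the truth. We ask how small an algorithm can make $K$, and at what cost.

For regular models the answer is classical. One step of Fisher scoring from a rough pilot estimate is asymptotically efficient \cite{LeCam,vdV}. Thus a single evaluation of $\nabla f_n$ gives an estimator for which $2nK$ converges in law to $\chi^2_d$. Single-pass stochastic methods have similar guarantees under strong convexity \cite{PJ,Frostig}.

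A model is \emph{singular} when its Fisher information is degenerate at $\theta^*$. This is typical when the number of components, the rank or the number of factors is over-specified. Both parts of the classical answer then break down. The risk of the maximum likelihood estimator is governed by the supremum of a Gaussian process, and can be much larger than $d/(2n)$ \cite{Amari,Fukumizu,Watanabe}. Moreover, gradient descent and EM can need a number of iterations that is polynomial in $n$ \cite{Dwivedi,Ho}.

\vspace{0.5em}\noindent
\textbf{Complexity of gradient methods in singular models:}
Ren, Cui, Atsidakou, Sanghavi and Ho \cite{Ren} showed that the Polyak step size reaches the statistical radius in $\mathcal O(\log n)$ iterations. Their analysis uses convexity of $f$. It also needs the smoothness and \L ojasiewicz conditions to hold with the same exponent, which forces $f$ to be equally flat in all directions. They asked what can be done without this homogeneity, and named over-specified matrix factorization and factor analysis as examples.

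Later progress concerns particular singularities. Davis, Drusvyatskiy and Jiang \cite{DDJ} interlace short gradient steps with Polyak steps and obtain nearly linear convergence under fourth-order growth; see also \cite{DD}. Wang, Charisopoulos and Fazel \cite{WCF} apply this method to the population loss of over-specified isotropic Gaussian mixtures. Preconditioned methods converge linearly for over-specified matrix factorization \cite{ZFZ} and for composite problems that satisfy an alignment condition \cite{DJL}. BFGS has been analyzed for generalized linear models \cite{Jin}. As far as we know, no published method of this kind covers arbitrary singularities, even with polylogarithmically many passes over the data.

\vspace{0.5em}\noindent
\textbf{Why the classical step fails:}
Consider the model $Y=\theta^2+\xi$ with $\theta^*=0$, and let $\bar Y$ be the sample mean. The scoring step from a pilot $\theta$ is $v=(\bar Y-\theta^2)/(2\theta)$. If $\theta^2\gg|\bar Y|$, the new prediction $(\theta+v)^2$ is about $\theta^2/4$, so the step gains only a constant factor. However, the \emph{linearized} prediction $\theta^2+2\theta v$ equals $\bar Y$ exactly. The step has extracted the information in the data, and that information is lost when $v$ is added to $\theta$. We therefore keep the linearized prediction and look for a parameter that reproduces it. This second problem is still degenerate, but it no longer needs the full sample.

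\vspace{0.5em}\noindent
\textbf{Contribution.}
We show that this remedy, which we call \emph{refitted Fisher scoring}, works at every analytic singularity.
\begin{enumerate}
\item \textbf{A one-step theorem for singular models}: At the population level, the method converges superlinearly (Theorem~\ref{thm:step}). At the sample level, it uses $n+o(n)$ single-observation gradients and returns $\that$ with
\[
\Pb\big(2nK(\that)>t\big)\le\Pb(\chi^2_r>t)+o(1)\qquad\text{for all }t\ge0,
\]
where $r\le d$ is the dimension of the model (Theorem~\ref{thm:main}). It also produces an asymptotic chi-squared pivot. We assume no convexity, homogeneity, identifiability, growth or rank condition, and the algorithm needs no knowledge of the singularity. As in \cite{Ren}, the true parameter is fixed. Table~\ref{tab} compares the results.
\item \textbf{Illustrative examples}: We verify the assumptions for the three models of \cite{Ren}, for the two models left open there, and for Gaussian mixtures with any number of components and unknown covariances.
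\end{enumerate}

\vspace{0.5em}\noindent
\textbf{Related ideas.}
Taking a step in function space and then refitting is a known device \cite{JZ}. The closest algorithm is the Riemannian Gauss--Newton method of Luo and Zhang \cite{LZ}, which tolerates an over-specified rank in tensor regression and uses an explicit low-rank projection. Our Lemma~\ref{lem:geom}(a) is a relative of Watanabe's normal form for the log-likelihood ratio \cite{Watanabe}. Lemma~\ref{lem:geom}(b) uses the curve selection argument behind the semismoothness of tame maps \cite{BDL}, a property that gives superlinear methods for sharp problems \cite{CD}. It shows that a form of the alignment assumed in \cite{DJL} always holds, with an exponent that depends on the model. The bound on the length of the refitting path follows the usual \L ojasiewicz argument \cite{AMA}.

\vspace{0.5em}\noindent
\textbf{Organization.}
Section~\ref{sec:main} contains the assumptions, the algorithm and the main results. Section~\ref{sec:ex} treats the examples, Section~\ref{sec:proofs} gives the proofs, and Section~\ref{sec:disc} discusses limitations. The assumptions are checked for the examples in Appendix~\ref{app}.

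\vspace{0.5em}\noindent
\textbf{Notation.}
Derivatives are taken in the parameter, and $\partial_u=\ip{u}{\nabla}$. We write $A^+$ for the pseudo-inverse of a matrix $A$, and $\|\cdot\|_\mu$ and $\ip{\cdot}{\cdot}_\mu$ for the norm and inner product of $L^2(\mu)$. We set $\chi^2_0=0$. The positive constants $C$ and $c$, and those in $\mathcal O(\cdot)$, may change from line to line. They depend only on the model, the data distribution, the objects $\Theta,\rho,M$ introduced below, and the step size $\eta$.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\bf Method & \bf Singularity & \bf Full gradients & \bf Guarantee\\
\midrule
Fixed step size \cite{Ho,Ren} & homogeneous & polynomial in $n$ & statistical radius\\
Polyak step size \cite{Ren} & homogeneous & $\mathcal O(\log n)$ & statistical radius\\
Short and Polyak steps \cite{DDJ} & fourth order & $\mathcal O(\log^2(1/\epsilon))$ & optimization error $\epsilon$\\
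Refitted scoring (Theorem~\ref{thm:main}) & any analytic & $1+o(1)$ & excess risk $\chi^2_r/(2n)$\\
\bottomrule
\end{tabular}
\caption{Local guarantees at singular minimizers. In the last row, $n$ single-observation gradients count as one full gradient, and all work on subsamples is included.}
\label{tab}
\end{table}

\section{Refitted Fisher Scoring}\label{sec:main}
We state the assumptions in Section~\ref{sec:assump} and analyze one step of the method in Section~\ref{sec:step}. The one-pass algorithm is in Section~\ref{sec:pass}.

\subsection{Assumptions}\label{sec:assump}
We treat two settings together. Each has a \emph{prediction} $g_\theta(x)$ and a \emph{residual} $G_\theta(x)$, both measurable in $x$.
\begin{itemize}[leftmargin=3.2em]
\item[(ML)] The observation $X$ has density $p_{\theta^*}$, where each $p_\theta$ is a positive probability density. We put $g_\theta=\log p_\theta$, $\ell(\theta,x)=-g_\theta(x)$ and $G_\theta=p_\theta/p_{\theta^*}-1$.
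\item[(LS)] The observation is $X=(Z,Y)$, where $Y=g_{\theta^*}(Z)+\xi$, $\E[\xi\mid Z]=0$ and $\E[\xi^2\mid Z]=1$. We put $\ell(\theta,X)=\frac12(Y-g_\theta(Z))^2$ and $G_\theta=g_\theta-g_{\theta^*}$.
\end{itemize}
Fix a compact semialgebraic set $\Theta\subset\R^d$ that contains $\theta^*$, for instance a ball, and fix $\rho>0$. Let
\[
\Theta_t=\{\theta\in\R^d:\dist(\theta,\Theta)\le t\},\qquad
U=\{\theta\in\mathbb C^d:\dist(\theta,\Theta)<3\rho\}.
\]
The model is defined for all $\theta\in U\cap\R^d$.
\begin{enumerate}[label=(W.\arabic*),leftmargin=3.2em]
\item\label{W1} (Analyticity) For every $x$, the function $\theta\mapsto G_\theta(x)$ extends holomorphically to $U$.
\item\label{W2} (Envelope) There is a function $M\ge1$ with $\E M(X)^{16}<\infty$ such that $|G_\theta|\le M$ for all $\theta\in U$. In addition, $1/(1+G_\theta)\le M$ for all real $\theta\in U$ in setting (ML), and $|\xi|\le M$ in setting (LS).
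\end{enumerate}
These two assumptions are in force throughout. In setting (ML), it is the density that must extend to $U$, and not its logarithm. This matters for Gaussian mixtures, because the complex singularities of $\theta\mapsto\log\cosh(\theta x)$ approach the origin as $|x|\to\infty$.

We measure errors and directions by
\[
\sigma(\theta)^2=\E\, G_\theta(X)^2,\qquad
J(\theta)=\E\big[\nabla G_\theta(X)\nabla G_\theta(X)^\top\big],\qquad
|u|_\theta^2=u^\top J(\theta)u .
\]
We will see that $2K=\sigma^2+\mathcal O(\sigma^3)$. The matrix $J(\theta)$ has the same kernel as the Fisher information at $\theta$, so $|\cdot|_\theta$ may be only a seminorm. The \emph{dimension of the model} is
\[
r=\max_{\theta\in\Theta_\rho}\rank J(\theta)\le d ,
\]
and we exclude the trivial case $r=0$.

\subsection{Convergence rate of the refitted scoring operator}\label{sec:step}
One step of the method uses a current parameter $\theta$, an estimate $\gamma$ of $\nabla f(\theta)$, a probability measure $\mu$ on the sample space, a step size $\eta$ and a tolerance $\lambda>0$. Later, $\mu$ will be the empirical measure of a small subsample. We first compute the scoring direction and the linearized prediction:
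\begin{align}\label{eq:score}
I_\mu(\theta)=\int\nabla g_\theta\nabla g_\theta^\top\,d\mu,\qquad
v=-I_\mu(\theta)^+\gamma,\qquad h=g_\theta+\partial_vg_\theta .
\end{align}
We then \emph{refit} the model to $h$ by gradient descent:
\begin{align}\label{eq:refit}
Q(\phi)=\tfrac12\|g_\phi-h\|_\mu^2,\qquad \phi_0=\theta,\qquad
\phi_{t+1}=\phi_t-\eta\nabla Q(\phi_t).
\end{align}
The \emph{refitted scoring operator} returns the first iterate $F(\theta,\gamma):=\phi_t$ for which
\begin{align}\label{eq:stop}
\|\nabla Q(\phi_t)\|\le Q(\theta)+\lambda .
\end{align}
The function $Q$ is nonconvex, and we never need its global minimum.

The first lemma contains all the geometry that we use.

\begin{lemma}\label{lem:geom}
There are $\nu\in(0,1/2]$ and $C$ such that, after a null set is deleted from the sample space, the following hold for every $\theta\in\Theta_\rho$.
\begin{enumerate}[label=(\alph*)]
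\item For all $x$ and $u$, we have $|G_\theta(x)|\le CM(x)\sigma(\theta)$ and $|\partial_uG_\theta(x)|\le CM(x)|u|_\theta$.
\item There is a vector $w=w(\theta)$ with $\|w\|\le C\sigma(\theta)^{2\nu}$ and
\[
|G_\theta(x)-\partial_wG_\theta(x)|\le CM(x)\,\sigma(\theta)^{1+2\nu}\qquad\text{for all }x .
\]
\end{enumerate}
\end{lemma}
\noindent
The proof is in Section~\ref{pf:geom}. Part (b) is an approximate Euler identity: if $G_\theta$ is homogeneous of degree $p$ in $\theta$, then $w=\theta/p$ gives $G_\theta=\partial_wG_\theta$. In general, it says that the tangent space of the model at any nearly optimal parameter passes much closer to the truth than that parameter does.

Next we show that a small subsample captures this geometry. Call a probability measure $\mu$ \emph{$\omega$-accurate} if $\int M^8d\mu\le2\E M(X)^8$ and
\[
\Big|\int\varphi^2\,d\mu-\E\varphi(X)^2\Big|\le\omega\,\E\varphi(X)^2
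\]
for all functions $\varphi=G_\theta$ and $\varphi=\partial_uG_\theta$ with $\theta\in\Theta_\rho$ and $u\in\R^d$. The law of $X$ is $0$-accurate.

\begin{lemma}\label{lem:anchor}
For $0<\omega\le1$, the empirical measure of $m$ observations is $\omega$-accurate with probability at least $1-C/(m\omega^2)$.
\end{lemma}
\noindent
The proof is in Section~\ref{pf:anchor}. The error is relative, so the required $m$ does not grow as $\sigma(\theta)$ or the eigenvalues of $J(\theta)$ tend to zero. We can now describe one step.

\begin{theorem}\label{thm:step}
There is $\eta_0>0$ such that for each $\eta\in(0,\eta_0]$ there are $c$ and $C$ with the following property. Let $\theta\in\Theta_{\rho/2}$, let $\mu$ be $\omega$-accurate, and put
\[
\sigma=\sigma(\theta),\qquad s=\sup\{\ip{\gamma-\nabla f(\theta)}{u}:|u|_\theta\le1\}.
\]
Suppose that $\max\{\sigma,\omega,\lambda,s^2/\lambda\}\le c$. Then the refitting path stays in $\Theta_\rho$, has length
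\begin{align}\label{eq:length}
\Lambda\le C\big[(\sigma+s)^\nu+\omega+s^2/\lambda\big],
\end{align}
and stops after at most $\Lambda/(\eta\lambda)$ steps. Moreover, with $R=C\omega(\sigma+s)+C(\sigma+\sqrt\lambda)^{1+\nu}$,
\begin{align}\label{eq:onestep}
\sigma\big(F(\theta,\gamma)\big)\le s+R,\qquad\qquad\big|\sqrt{2Q(\theta^*)}-s\big|\le R .
\end{align}
\end{theorem}
\noindent
The proof is in Section~\ref{pf:step}. At the population level, $\mu$ is the law of $X$ and $\gamma=\nabla f(\theta)$. For $\lambda\le\sigma(\theta)^2$, the theorem then gives the superlinear rate
\[
\sigma\big(F(\theta,\nabla f(\theta))\big)\le C\sigma(\theta)^{1+\nu}.
\]
At the sample level, the noise $s$ enters \eqref{eq:onestep} with coefficient one. It is the error of a gradient at a single point, so it involves at most $r$ directions and no supremum over the model.

\subsection{The one-pass algorithm}\label{sec:pass}
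Algorithm~\ref{alg} spends a vanishing fraction of the data on a pilot estimate, and then takes one step with all the rest. Its integer parameter can always be set to $L=\lceil\log n\rceil$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Data $X_1,\dots,X_n$, initialization $\theta^0$, step size $\eta$, integer $L$}
Let $\mu$ be the empirical measure of the first $m=L^6$ observations, called the \emph{anchors}, and let $\lambda=L^7/n$\;
Split the other observations into batches $B_0,\dots,B_{L-1}$ of size $\lfloor n/L^2\rfloor$ and one batch $B_L$ that holds all the rest\;
\For{$j=0,1,\dots,L$}{
$\gamma_j=|B_j|^{-1}\sum_{i\in B_j}\nabla\ell(\theta^j,X_i)$\;
$\theta^{j+1}=F(\theta^j,\gamma_j)$, as defined in \eqref{eq:score}--\eqref{eq:stop}\;}
\KwOut{$\that=\theta^{L+1}$, the last refitting loss $\widehat Q$, and $\widehat r=\rank I_\mu(\theta^L)$}
\caption{One-Pass Refitted Fisher Scoring}\label{alg}
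\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,\eta_0]$. There are $\Delta>0$, $C$ and $n_0$ such that the following hold whenever $n\ge n_0$, $\log n\le L\le n^{\nu/12}$, and $\theta^0\in\Theta$ satisfies $K(\theta^0)\le\Delta$.
\begin{enumerate}[label=(\roman*)]
\item (Cost) With probability at least $1-C/L$, Algorithm~\ref{alg} stays in $\Theta_\rho$ and ends after at most $n+Cn/L$ evaluations of $g$ and $\nabla g$ at single observations. Every observation other than the anchors is used exactly once.
\item (Accuracy) For all $t\ge0$,
\[
\Pb\big(2nK(\that)>t\big)\le\Pb(\chi^2_r>t)+C/\sqrt L .
\]
\item (Pivot) For all $t\ge0$ and $k\in\{0,\dots,d\}$,
\[
\Big|\Pb\big(2n\widehat Q(\theta^*)\le t,\ \widehat r=k\big)-\Pb(\chi^2_k\le t)\,\Pb(\widehat r=k)\Big|\le C/\sqrt L .
\]
\end{enumerate}
Outside the event in (i), the outputs may be defined arbitrarily.
\end{theorem}
\noindent
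The proof is in Section~\ref{pf:main}. Besides gradients, the algorithm forms and solves $L+1$ linear systems of size $d$. The anchors are the only observations that it stores. We now discuss the theorem.

\vspace{0.5em}\noindent
\textbf{Comparing to the Polyak step size:}
Let $\mathcal Z=\{\theta\in\Theta_\rho:K(\theta)=0\}$. The function $\sigma^2$ is analytic and comparable to $K$. By the \L ojasiewicz inequality \cite{BM}, there is therefore an $\alpha\ge0$ with $K(\theta)\ge c\dist(\theta,\mathcal Z)^{\alpha+2}$ on $\Theta_\rho$. For any such $\alpha$, part (ii) gives
\[
\dist(\that,\mathcal Z)=\mathcal O_P\big((r/n)^{1/(\alpha+2)}\big).
\]
In the three examples of \cite{Ren}, this is the radius obtained there with $\mathcal O(\log n)$ passes. Here it takes one pass, the optimal value of $f_n$ is not needed, and no iterate has to be selected by cross-validation. The slow convergence of gradient descent is still present, but only in the refits, where each step uses $m$ observations instead of $n$.

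\vspace{0.5em}\noindent
\textbf{Sharpness of the constants:}
The theorem includes regular models. In those models, the almost-everywhere convolution theorem \cite[Chapter 8]{vdV} rules out a limit law better than $\chi^2_d$ on any set of parameters of positive measure. For an estimator that reads only a fraction $a<1$ of the data, the corresponding limit is $\chi^2_d/a$. So neither the bound in (ii) nor the leading term $n$ in (i) can be improved in this generality.

\vspace{0.5em}\noindent
\textbf{Confidence sets:}
Let $\chi^2_{k,1-\delta}$ be the $(1-\delta)$-quantile of $\chi^2_k$. By (iii), the set
\[
\{\theta:2n\widehat Q(\theta)\le\chi^2_{\widehat r,1-\delta}\}
\]
contains $\theta^*$ with asymptotic probability at least $1-\delta$, and exactly $1-\delta$ if $\Pb(\widehat r=0)\to0$. Membership can be tested from the anchors alone. The likelihood ratio has no such universal calibration at singular points \cite{Fukumizu}. Split likelihood ratio sets \cite{WRB} are valid for every $n$, but are conservative.

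\vspace{0.5em}\noindent
\textbf{Initialization:}
The level $\Delta$ does not depend on $n$, and the proof allows $\theta^0$ to depend on the anchors. For example, fix a finite grid in $\Theta$ that contains a point with $K\le\Delta/2$, and choose the grid point with the smallest average loss on the anchors. By Chebyshev's inequality, it satisfies $K\le\Delta$ with probability $1-\mathcal O(1/m)$. This removes the local initialization at a cost of $o(n)$, although the size of the grid can be exponential in $d$.

\section{Examples}\label{sec:ex}
In this section, Algorithm~\ref{alg} is run with $L=\lceil\log n\rceil$, and with $\eta$ and $\theta^0$ as in Theorem~\ref{thm:main}. We write $A_n\preceq\chi^2_k$ if $\limsup_n\Pb(A_n>t)\le\Pb(\chi^2_k>t)$ for all $t\ge0$. The corollaries are proved in Appendix~\ref{app}.

\subsection{Generalized linear model and low-rank matrix factorization}
Consider setting (LS) with standard Gaussian covariates and independent standard Gaussian noise. The generalized linear model of \cite{Ren} is $g_\theta(Z)=(Z^\top\theta)^p$. In matrix factorization from noisy linear measurements, $Z\in\R^{D\times D}$, $\theta\in\R^{D\times k}$ with $k\le D$, and $g_\theta(Z)=\ip{Z}{\theta\theta^\top}$. When $0<\rank\theta^*<k$, the loss grows quadratically in some directions and quartically in others, and its minimizers are not isolated.

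\begin{corollary}\label{cor:poly}
Assumptions \ref{W1} and \ref{W2} hold, for any $\Theta$ and $\rho$, whenever $g_\theta(Z)$ is a polynomial in $(\theta,Z)$. In particular:
\begin{enumerate}[label=(\roman*)]
\item In the generalized linear model with $\theta^*=0$, we have $(2p-1)!!\,n\|\that\|^{2p}\preceq\chi^2_d$.
\item In matrix factorization, whatever the rank of $\theta^*$,
\[
n\big\|\that\that^\top-\theta^*\theta^{*\top}\big\|_F^2\preceq\chi^2_{Dk-k(k-1)/2}.
\]
\end{enumerate}
\end{corollary}
\noindent
The first statement also covers asymmetric factorizations, tensor decompositions and deep linear networks.

\subsection{Mixture models, mixed linear regression and factor analysis}
Consider setting (ML) with
\begin{align}\label{eq:mix}
p_\theta=\sum_{j=1}^k\pi_j(\theta)\,\mathcal N\big(m_j(\theta),\Gamma_j(\theta)\big).
\end{align}
The weights are positive and sum to one, the covariances are positive definite, and all of $\pi_j,m_j,\Gamma_j$ are analytic in $\theta$. Components may coincide at $\theta^*$, so $k$ may exceed the true number of components. Mixed linear regression with Gaussian covariates has this form, as a model for the pair $(Z,Y)$. Factor analysis is the case $k=1$ and $\Gamma_1=AA^\top+\Psi$, where $\Psi$ is diagonal and $A$ has any number of columns.

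\begin{corollary}\label{cor:mix}
For model \eqref{eq:mix} and any $\theta^*$, Assumptions \ref{W1} and \ref{W2} hold when $\Theta$ is the ball of radius $\rho$ around $\theta^*$ and $\rho$ is small enough. Consequently,
\[
2n\,\mathrm{KL}\big(p_{\theta^*}\,\|\,p_{\that}\big)\preceq\chi^2_r .
\]
For the symmetric mixture $\frac12\mathcal N(-\theta,I_d)+\frac12\mathcal N(\theta,I_d)$ with $\theta^*=0$, we have $\frac n2\|\that\|^4\preceq\chi^2_d$.
\end{corollary}
\noindent
The last statement gives the radius $(d/n)^{1/4}$ of \cite{Dwivedi,Ren} with an explicit constant. For general mixtures, the density bound can be converted into rates for the mixing measure by inverse inequalities such as those of \cite{HN}.

\section{Proofs}\label{sec:proofs}
We prove the results of Section~\ref{sec:main} in the order in which they were stated.

\subsection{Proof of Lemma~\ref{lem:geom}}\label{pf:geom}
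Call a set \emph{definable} if it can be described by a first-order formula in polynomials and in restrictions of real analytic functions to compact semialgebraic subsets of their domains. These are the globally subanalytic sets. We use two standard facts \cite{BM,vdDM}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} (Curve selection) If $z_0$ is in the closure of a definable set $S$, there is an analytic curve $z(t)$, defined near $t=0$, with $z(0)=z_0$ and $z(t)\in S$ for small $t>0$.
\item\label{F2} If $\psi:(0,\infty)\to[0,1]$ has a definable graph and $\psi(t)\to0$ as $t\to0$, then $\psi(t)\le Ct^a$ for some $a\in(0,1]$ and all $t>0$.
\end{enumerate}

\paragraph{A Hilbert space representation:}
Let $H$ be the separable real Hilbert space of square-integrable holomorphic functions on $U$ that are real on $U\cap\R^d$. For each $x$, the function $\theta\mapsto G_\theta(x)$ is an element $T_x$ of $H$, and $\|T_x\|\le CM(x)$. Evaluations at real points are continuous on $H$ and separate its elements. Hence $x\mapsto T_x$ is measurable.

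Let $\Sigma=\E[T_X\otimes T_X]$ and $V=(\ker\Sigma)^\perp$. Testing against a countable basis of $\ker\Sigma$ shows that $T_X\in V$ almost surely. We delete the null set on which this fails. For $a\in V$, put
\[
\|a\|_\Sigma^2=\ip{a}{\Sigma a}=\E\ip{a}{T_X}^2 .
\]
This is positive when $a\ne0$.

For real $\theta\in U$, let $\Phi(\theta)\in V$ represent evaluation at $\theta$ on $V$. By Cauchy's estimates, $\Phi$ is locally a norm-convergent power series. We have
\[
G_\theta(x)=\ip{\Phi(\theta)}{T_x},\qquad \partial_uG_\theta(x)=\ip{\partial_u\Phi(\theta)}{T_x},
\]
so that $\sigma(\theta)=\|\Phi(\theta)\|_\Sigma$ and $|u|_\theta=\|\partial_u\Phi(\theta)\|_\Sigma$. All inner products of $\Phi$ and its partial derivatives, with or without $\Sigma$, are real analytic. The sets and functions below are therefore definable.

\paragraph{Proof of part (a):}
It suffices to prove that
\begin{align}\label{eq:norms}
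\|\Phi(\theta)\|\le C\sigma(\theta),\qquad\|\partial_u\Phi(\theta)\|\le C|u|_\theta\qquad(\theta\in\Theta_\rho,\ u\in\R^d).
\end{align}
Let $z=(\theta,b,u)$ range over the compact set where $\theta\in\Theta_\rho$ and $b^2+\|u\|^2\le1$. Put $A(z)=b\,\Phi(\theta)+\partial_u\Phi(\theta)$. If \eqref{eq:norms} fails, the set
\[
\{(z,\epsilon):\epsilon>0,\ \|A(z)\|_\Sigma^2<\epsilon\|A(z)\|^2\}
\]
has a point $(z_0,0)$ in its closure. Let $(z(t),\epsilon(t))$ be a curve given by \ref{F1}. The $V$-valued function $A(z(t))$ is analytic and is nonzero for small $t>0$. It thus equals $t^k(a+\mathcal O(t))$ for some $k\ge0$ and some nonzero $a\in V$. The ratio $\|A(z(t))\|_\Sigma^2/\|A(z(t))\|^2$ then tends to $\|a\|_\Sigma^2/\|a\|^2>0$. This contradicts $\epsilon(t)\to0$.

\paragraph{Proof of part (b):}
If $\Phi(\theta)=0$, take $w=0$. Otherwise, define
\[
\psi_0(\theta)=\min_{w\in\R^d}\Big\{\|w\|+\frac{\|\Phi(\theta)-\partial_w\Phi(\theta)\|}{\|\Phi(\theta)\|}\Big\}\in[0,1].
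\]
Let $\psi(t)$ be the supremum of $\psi_0$ over $\{\theta\in\Theta_\rho:0<\|\Phi(\theta)\|\le t\}$, with $\sup\emptyset=0$. We claim that $\psi(t)\to0$ as $t\to0$.

Suppose not. By compactness, there is $\epsilon>0$ such that the set $\{\theta\in\Theta_\rho:\Phi(\theta)\ne0,\ \psi_0(\theta)\ge\epsilon\}$ has a zero of $\Phi$ in its closure. Let $\theta(t)$ be a curve given by \ref{F1}. Then $\Phi(\theta(t))=t^ka+\mathcal O(t^{k+1})$ with $k\ge1$ and $a\ne0$. The vector $w=t\,\theta'(t)/k$ has norm $\mathcal O(t)$, and
\[
\partial_w\Phi(\theta(t))=\frac tk\,\frac{d}{dt}\Phi(\theta(t))=t^ka+\mathcal O(t^{k+1}).
\]
Hence $\psi_0(\theta(t))=\mathcal O(t)$, a contradiction.

By \ref{F2}, $\psi_0(\theta)\le C\|\Phi(\theta)\|^{2\nu}$ for some $\nu\in(0,1/2]$. Together with \eqref{eq:norms} and $\|T_x\|\le CM(x)$, this proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{pf:anchor}
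Let $\Sigma_m=m^{-1}\sum_{i\le m}T_{X_i}\otimes T_{X_i}$. Each function $\varphi$ in the definition of accuracy has the form $\varphi(x)=\ip{a}{T_x}$, where $\|a\|^2\le C\,\E\varphi(X)^2$ by \eqref{eq:norms}. For all of them simultaneously, we get
\[
\Big|\int\varphi^2d\mu-\E\varphi(X)^2\Big|=|\ip{a}{(\Sigma_m-\Sigma)a}|\le C\|\Sigma_m-\Sigma\|_{\rm HS}\,\E\varphi(X)^2 ,
\]
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. By independence, $\E\|\Sigma_m-\Sigma\|_{\rm HS}^2\le\E\|T_X\|^4/m$. The variance of $\int M^8d\mu$ is at most $\E M(X)^{16}/m$. Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:step}}\label{pf:step}
We decrease the threshold $c$ of the theorem finitely many times during the proof.

\paragraph{Basic estimates:}
In this paragraph, $\theta$ is any point of $\Theta_\rho$, $\sigma=\sigma(\theta)$, and $w=w(\theta)$ is given by Lemma~\ref{lem:geom}. Note that $\sigma$ is bounded and that $|w|_\theta\le C\sigma$. Put $D_\theta=g_\theta-g_{\theta^*}$ and $a(\theta)=\|D_\theta\|_\mu$.

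In setting (LS), $D_\theta=G_\theta$. In setting (ML), $D_\theta=\log(1+G_\theta)$, and \ref{W2} gives $|D_\theta-G_\theta|\le MG_\theta^2$ and $|\partial_ug_\theta-\partial_uG_\theta|\le M|G_\theta||\partial_uG_\theta|$. In both settings, Lemma~\ref{lem:geom} yields
\begin{gather}
|D_\theta-G_\theta|\le CM^3\sigma^2,\qquad|\partial_ug_\theta-\partial_uG_\theta|\le CM^3\sigma|u|_\theta,\label{eq:pt}\\
\|D_\theta-\partial_wg_\theta\|_\mu\le C\sigma^{1+2\nu}.\label{eq:euler}
\end{gather}
Since $\mu$ is $\omega$-accurate, \eqref{eq:pt} implies, for all $u$ and $u'$,
\begin{gather}
|a(\theta)-\sigma|\le C(\omega+\sigma)\sigma,\label{eq:a}\\
|u^\top(I_\mu(\theta)-J(\theta))u'|\le C(\omega+\sigma)|u|_\theta|u'|_\theta .\label{eq:I}
\end{gather}
We also have $|G_\theta|\le2M|D_\theta|$. Therefore $\sigma^2/2\le\int G_\theta^2\,d\mu\le C\sigma\int M^2|D_\theta|\,d\mu\le C\sigma a(\theta)$, and so
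\begin{align}\label{eq:lower}
\sigma(\theta)\le Ca(\theta).
\end{align}

In setting (LS), $\partial_uf(\theta)=\E[G_\theta\,\partial_uG_\theta]$ and $2K(\theta)=\sigma^2$. In setting (ML), $\E G_\theta=0$ for all real $\theta\in U$, and hence $\E\,\partial_uG_\theta=0$. Differentiation under the expectation is justified by Cauchy's estimates and \ref{W2}. It follows that
\[
\partial_uf(\theta)=\E\frac{G_\theta\,\partial_uG_\theta}{1+G_\theta}=\E[G_\theta\,\partial_uG_\theta]+\mathcal O(\sigma^2|u|_\theta),\qquad
K(\theta)=\E[G_\theta-\log(1+G_\theta)] .
\]
The last integrand differs from $G_\theta^2/2$ by at most $M|G_\theta|^3$. By Lemma~\ref{lem:geom}, in both settings,
\begin{align}\label{eq:pop}
\partial_uf(\theta)=u^\top J(\theta)w+\mathcal O(\sigma^{1+2\nu}|u|_\theta),\qquad 2K(\theta)=\sigma^2+\mathcal O(\sigma^3).
\end{align}
The functions $K$ and $\sigma$ are continuous and nonnegative, and have the same zeros. By \eqref{eq:pop} and compactness, $K$ and $\sigma^2$ are comparable on $\Theta_\rho$.

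\paragraph{Error of the linearized prediction:}
From now on, $\theta$ and $\sigma$ are as in the theorem. Put $\beta=\omega+\sigma^{2\nu}$, $\zeta=\gamma-\nabla f(\theta)$ and $I=I_\mu(\theta)$. By \eqref{eq:I}, the matrices $I$ and $J(\theta)$ have the same range. This range contains $\nabla f(\theta)$ by \eqref{eq:pop}, and it contains $\zeta$ because $s<\infty$. Hence $Iv=-\gamma$. For $z=v+w$, the estimates \eqref{eq:I} and \eqref{eq:pop} give
\[
u^\top Iz=-\ip{\zeta}{u}-\partial_uf(\theta)+u^\top Iw=-\ip{\zeta}{u}+\mathcal O(\beta\sigma|u|_\theta).
\]
Take the supremum over all $u$ with $u^\top Iu\le1$, and use \eqref{eq:I} again. This gives
\[
\|\partial_zg_\theta\|_\mu=(z^\top Iz)^{1/2}=s+\mathcal O(\beta(\sigma+s)).
\]
Now $h-g_{\theta^*}=(D_\theta-\partial_wg_\theta)+\partial_zg_\theta$. By \eqref{eq:euler}, the number $e:=\|h-g_{\theta^*}\|_\mu=\sqrt{2Q(\theta^*)}$ satisfies
\begin{align}\label{eq:e}
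|e-s|\le C\beta(\sigma+s).
\end{align}
Since $s\le\sqrt\lambda$, this proves the second inequality in \eqref{eq:onestep}.

The triangle inequality gives
\begin{align}\label{eq:tri}
\big|\sqrt{2Q(\phi)}-a(\phi)\big|\le e\qquad\text{for all }\phi .
\end{align}
Let $q_0=Q(\theta)$, and let $\tau=q_0+\lambda$ be the stopping tolerance. By \eqref{eq:a}, \eqref{eq:e} and \eqref{eq:tri}, we have $q_0\le C(\sigma+s)^2$. In the other direction, \eqref{eq:lower} gives $\sigma\le C(\sqrt{q_0}+s+\beta\sigma)$, so $\sigma\le C(\sqrt{q_0}+s)$. Substituting this in \eqref{eq:e}, we get $e\le C(s+\beta\sqrt{q_0})$. In summary,
\begin{align}\label{eq:tau}
q_0\le C(\sigma+s)^2,\qquad\tau\le C(\sigma+\sqrt\lambda)^2,\qquad e^2/\tau\le C(s^2/\lambda+\beta^2).
\end{align}

\paragraph{Landscape of the refitting loss:}
Let $\phi\in\Theta_\rho$ satisfy $Q(\phi)\le q_0$, and write $a=a(\phi)$. Then $a\le C(\sigma+s)$ by \eqref{eq:tri}. We test the gradient of $Q$ against $w(\phi)$. By \eqref{eq:euler} and \eqref{eq:lower},
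\[
\ip{\nabla Q(\phi)}{w(\phi)}=\ip{D_\phi-(h-g_{\theta^*})}{\partial_{w(\phi)}g_\phi}_\mu\ge a^2-ea-C(a+e)a^{1+2\nu}.
\]
Since $\|w(\phi)\|\le Ca^{2\nu}$, we obtain
\begin{align}\label{eq:key}
a(a-e)\le C(a+e)a^{1+2\nu}+Ca^{2\nu}\|\nabla Q(\phi)\| .
\end{align}
Suppose that $Q(\phi)>8e^2$. Then \eqref{eq:tri} gives $a>3e$ and $a\ge\frac34\sqrt{2Q(\phi)}$. The left side of \eqref{eq:key} is at least $2a^2/3$. The first term on the right is at most $a^2/3$, because $a$ is small. Therefore
\begin{align}\label{eq:loj}
Q(\phi)^{1-\nu}\le C\|\nabla Q(\phi)\|\qquad\text{if }\phi\in\Theta_\rho\text{ and }8e^2<Q(\phi)\le q_0 .
\end{align}

\paragraph{Length of the refitting path:}
On $\Theta_{2\rho}$, Cauchy's estimates and \ref{W2} give $|D_\phi|\le CM$, $\|\nabla g_\phi\|\le CM^2$ and $\|\nabla^2g_\phi\|\le CM^4$. We may assume that $e\le1$. Since $\int M^8d\mu$ is bounded, we then have $\|\nabla Q\|\le C\sqrt Q$ and $\|\nabla^2Q\|\le1/\eta_0$ on $\Theta_{2\rho}$, for a constant $\eta_0$ that does not depend on $\eta$. This defines $\eta_0$.

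Write $q_t=Q(\phi_t)$ and $l_t=\|\phi_{t+1}-\phi_t\|$. Suppose that $\phi_0,\dots,\phi_t$ lie in $\Theta_\rho$, that $q_0\ge\dots\ge q_t$, and that none of these points satisfies \eqref{eq:stop}. Then $l_t\le C\sqrt{q_0}\le\rho$, so the next segment lies in $\Theta_{2\rho}$. The descent lemma gives
\[
q_t-q_{t+1}\ge\tfrac12\|\nabla Q(\phi_t)\|\,l_t .
\]
If $q_t>8e^2$, then \eqref{eq:loj} and the concavity of $q\mapsto q^\nu$ give $l_t\le C(q_t^\nu-q_{t+1}^\nu)$. If $q_t\le8e^2$, we use $\|\nabla Q(\phi_t)\|>\tau$ to get $l_t\le2(q_t-q_{t+1})/\tau$. The same bounds hold at all earlier steps. Summing them and using \eqref{eq:tau},
\[
\sum_{i\le t}l_i\le Cq_0^\nu+16e^2/\tau\le C\big[(\sigma+s)^\nu+\omega+s^2/\lambda\big]\le\rho/2 .
\]
Since $\phi_0\in\Theta_{\rho/2}$, we conclude that $\phi_{t+1}\in\Theta_\rho$, and the induction continues. This proves \eqref{eq:length}. Every step has length greater than $\eta\lambda$, which gives the bound on the number of steps.

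\paragraph{Error of the output:}
Let $\phi=F(\theta,\gamma)$ and $a=a(\phi)$, so that $\|\nabla Q(\phi)\|\le\tau\le1$. Put $a_0=\tau^{1/(2-2\nu)}$. If $a>a_0$, we divide \eqref{eq:key} by $a$ and use $\tau a^{2\nu-1}\le\tau a_0^{2\nu-1}=a_0$. We get
\[
a\le e+C(a+e)^{1+2\nu}+Ca_0 ,
\]
and this also holds if $a\le a_0$. By \eqref{eq:tau}, $a_0\le\tau^{(1+\nu)/2}\le C(\sigma+\sqrt\lambda)^{1+\nu}$. Furthermore, $a$, $e$ and $\sigma(\phi)$ are all at most $C(\sigma+s)$. Hence \eqref{eq:a} gives $\sigma(\phi)\le a+C(\omega+\sigma+s)(\sigma+s)$. Combining these bounds with \eqref{eq:e} proves the first inequality in \eqref{eq:onestep}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
Put $\omega=L^{-5/2}$ and $\bar s=L^2/\sqrt n$. Since $\log n\le L\le n^{\nu/12}$ and $\nu\le1/2$, we have
\begin{align}\label{eq:sizes}
\bar s^2/\lambda=L^{-3},\qquad\lambda^{(1+\nu)/2}\le(nL)^{-1/2},\qquad L\bar s^{\,\nu}\le n^{-\nu/3},\qquad 2^{-L}\le\bar s,\qquad L^9\le n .
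\end{align}
Let $\sigma_j=\sigma(\theta^j)$, and let $s_j$ be the quantity $s$ of Theorem~\ref{thm:step} for the pair $(\theta^j,\gamma_j)$. Let $\mathcal F_j$ be the $\sigma$-field generated by the anchors and $B_0,\dots,B_{j-1}$. Define events $\mathcal A_j\in\mathcal F_j$ recursively: $\mathcal A_0$ is the event that $\mu$ is $\omega$-accurate, and $\mathcal A_{j+1}=\mathcal A_j\cap\{s_j\le\bar s\}$.

\paragraph{Contraction:}
We claim that on $\mathcal A_j$, for $j\le L+1$, the iterates $\theta^0,\dots,\theta^j$ are well defined, the refitting paths between them have total length at most $\rho/2$, and
\begin{align}\label{eq:contract}
\sigma_i\le2^{-i}\sigma_0+4\bar s\qquad(i\le j).
\end{align}
This is clear for $j=0$. Assume it for some $j\le L$, and work on $\mathcal A_{j+1}$. Then $\theta^j\in\Theta_{\rho/2}$, and $\sigma_0\le C\sqrt\Delta$. For small $\Delta$ and large $n$, Theorem~\ref{thm:step} applies. With \eqref{eq:sizes}, it gives
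\[
\sigma_{j+1}\le(1+C\omega)\bar s+C(\omega+\sigma_j^\nu)\sigma_j+C(nL)^{-1/2}\le\sigma_j/2+2\bar s .
\]
This proves \eqref{eq:contract} for $j+1$. By \eqref{eq:length}, the total length so far is at most
\[
C\sigma_0^\nu+C(L+1)\big(\bar s^{\,\nu}+L^{-5/2}+L^{-3}\big)\le\rho/2 ,
\]
again for small $\Delta$ and large $n$. The claim follows. In particular, $\sigma_L\le5\bar s$ on $\mathcal A_L$.

\paragraph{The noise:}
Work on $\mathcal A_j$ and condition on $\mathcal F_j$. Let $k=\rank J(\theta^j)$, and choose vectors $u_1,\dots,u_k$ that are orthonormal for $J(\theta^j)$. Define
\[
S(x)=\big(\partial_{u_1}\ell(\theta^j,x),\dots,\partial_{u_k}\ell(\theta^j,x)\big)\in\R^k .
\]
We have $\nabla\ell=-\nabla G_\theta/(1+G_\theta)$ in setting (ML), and $\nabla\ell=(G_\theta-\xi)\nabla G_\theta$ in setting (LS). By Lemma~\ref{lem:geom}(a), $\|S\|\le CM^2$, and $\partial_u\ell(\theta^j,\cdot)=0$ for all $u\in\ker J(\theta^j)$. Consequently,
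\begin{align}\label{eq:s}
s_j=\Big\||B_j|^{-1}\sum_{i\in B_j}\big(S(X_i)-\E S\big)\Big\| ,
\end{align}
where $\E S$ is the mean of $S$ under the law of $X$.

The batch $B_j$ is independent of $\mathcal F_j$, so $\E[s_j^2\mid\mathcal F_j]\le C/|B_j|\le CL^2/n$ on $\mathcal A_j$. By Markov's inequality, $\Pb(\mathcal A_j\setminus\mathcal A_{j+1})\le C/L^2$. Lemma~\ref{lem:anchor} gives $\Pb(\mathcal A_0)\ge1-C/L$. The last batch has size $N=n(1-\mathcal O(1/L))$. One more use of Markov's inequality shows that the event
\[
\mathcal E=\mathcal A_L\cap\{Ns_L^2\le L\}\subset\mathcal A_{L+1}
\]
has probability at least $1-C/L$.

\paragraph{Proof of part (i):}
On $\mathcal E$, all the refits together take at most $\rho/(2\eta\lambda)$ steps. The work on the anchors is therefore at most $Cm(L+1+1/\lambda)\le Cn/L$ evaluations. The batches need fewer than $n$ evaluations.

\paragraph{Proof of parts (ii) and (iii):}
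On $\mathcal E$, the remainder $R$ in the last step is at most
\[
C\omega\bar s+C\lambda^{(1+\nu)/2}\le C(nL)^{-1/2}.
\]
Also, $\sigma_{L+1}^2\le C\bar s^2\le C(nL)^{-1/2}$. By \eqref{eq:onestep} and \eqref{eq:pop}, on $\mathcal E$ we have
\begin{align}\label{eq:last}
\sqrt{2nK(\that)}\le\sqrt n\,s_L+C/\sqrt L,\qquad
\Big|\sqrt{2n\widehat Q(\theta^*)}-\sqrt n\,s_L\Big|\le C/\sqrt L .
\end{align}

It remains to find the law of $s_L$. Work on $\mathcal A_L$ and condition on $\mathcal F_L$. By \eqref{eq:I}, $\widehat r=\rank J(\theta^L)=:k\le r$.

Suppose first that $k\ge1$. We have $\E S=\mathcal O(\sigma_L)$ by \eqref{eq:pop}. We also have $\E SS^\top=I_k+\mathcal O(\sigma_L)$. In setting (ML) this follows from \eqref{eq:pt}. In setting (LS) it follows from $\E[(G_\theta-\xi)^2\mid Z]=1+G_\theta^2$ and Lemma~\ref{lem:geom}(a). The covariance of $S$ is thus $\Omega=I_k+\mathcal O(\bar s)$. Define
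\[
W=\Big\|N^{-1/2}\sum_{i\in B_L}\Omega^{-1/2}\big(S(X_i)-\E S\big)\Big\| .
\]
By \eqref{eq:s}, on $\mathcal E$ we have $|W-\sqrt n\,s_L|\le C(\bar s+1/L)\sqrt N s_L\le C/\sqrt L$. So \eqref{eq:last} holds with $W$ in place of $\sqrt n\,s_L$.

We now use the Berry--Esseen bound of Bentkus \cite{Bentkus}. For i.i.d.\ centered vectors $V_1,\dots,V_N$ in $\R^k$ with identity covariance, it states that the law of $N^{-1/2}\sum_iV_i$ and the standard Gaussian law differ by at most $400k^{1/4}\E\|V_1\|^3/\sqrt N$ on every convex set. Since $\|S\|\le CM^2$, it gives
\begin{align}\label{eq:be}
\sup_{t\ge0}\big|\Pb(W^2\le t\mid\mathcal F_L)-\Pb(\chi^2_k\le t)\big|\le C/\sqrt n .
\end{align}

If $k=0$, Lemma~\ref{lem:geom} gives $\sigma_L\le C\sigma_L^{1+2\nu}$, so $\sigma_L=0$. In this case $\nabla g_{\theta^L}=0$, $h=g_{\theta^*}$ and $\that=\theta^L$. Both $K(\that)$ and $\widehat Q(\theta^*)$ are then exactly zero.

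For $1\le k\le d$, the variable $\sqrt{\chi^2_k}$ has a bounded density, so a shift of $C/\sqrt L$ changes its distribution function by at most $C/\sqrt L$. Part (iii) now follows from \eqref{eq:last}, \eqref{eq:be} and $\Pb(\mathcal E)\ge1-C/L$. Part (ii) follows in the same way, because $\chi^2_k$ is stochastically dominated by $\chi^2_r$. \qed

\section{Discussion}\label{sec:disc}
At a fixed true parameter, an analytic singularity need not increase the excess risk or the cost of estimation beyond their regular values, to leading order. One pass over the data gives an excess risk dominated by $\chi^2_r/(2n)$. The result has three limitations, each of which suggests further work.

First, the guarantee is pointwise in $\theta^*$. The rate $K(\that)=\mathcal O_P(1/n)$ persists under contiguous alternatives, but we claim no uniformity for the risk bound or for the confidence sets. For the constant in the risk bound, this is unavoidable. Take $g_\theta=\theta_1\varphi(\theta_2)$ with Gaussian noise, where $\varphi$ is a polynomial curve through $k$ bounded orthonormal functions. Then $d=2$, but the model contains the problem of estimating a one-sparse vector in $\R^k$, whose minimax risk has order $(\log k)/n$. We do not know whether a one-pass gradient method can attain the minimax rate uniformly.

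Second, only the leading terms are universal. The quantities $\nu$, $\Delta$, $C$ and $n_0$ come from compactness arguments, and we have no bound on their dependence on $d$. The powers of $L$ in Algorithm~\ref{alg} were chosen to simplify the proof, and we assume exact arithmetic. Model-specific analyses such as \cite{Ren,ZFZ,LZ} remain more informative when $d$ grows with $n$. The main step towards such results here would be explicit constants in Lemma~\ref{lem:geom}.

Third, the proof uses that the truth belongs to the model and that the batches are independent. Misspecified singular models and dependent data remain open.

\appendix
\section{Proofs for the examples}\label{app}
\subsection{Proof of Corollary~\ref{cor:poly}}
A polynomial is holomorphic. On the bounded set $U$, we have $|G_\theta(Z)|\le C(1+\|Z\|)^q$ for some $q$. The function $M=1+|\xi|+C(1+\|Z\|)^q$ has all moments, so both assumptions hold.

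In the generalized linear model with $\theta^*=0$, we have $2K(\theta)=\E(Z^\top\theta)^{2p}=(2p-1)!!\,\|\theta\|^{2p}$. In matrix factorization, $2K(\theta)=\|\theta\theta^\top-\theta^*\theta^{*\top}\|_F^2$. When $\theta$ has full column rank, the differential of $\theta\mapsto\theta\theta^\top$ vanishes on $\{\theta A:A^\top=-A\}$, a space of dimension $k(k-1)/2$. Such $\theta$ are dense and rank is lower semicontinuous, so $r\le Dk-k(k-1)/2$. Both claims follow from Theorem~\ref{thm:main}(ii). \qed

\subsection{Proof of Corollary~\ref{cor:mix}}
The $j$th term of \eqref{eq:mix} is $\exp(P_j(\theta,x))$, where $P_j$ is a quadratic polynomial in $x$ whose coefficients are holomorphic near $\theta^*$. On a fixed complex neighborhood of $\theta^*$, we therefore have
\[
|P_j(\theta,x)-P_j(\theta^*,x)|\le C_0\|\theta-\theta^*\|(1+\|x\|^2).
\]
Every $\theta\in U$ is within $4\rho$ of $\theta^*$. Comparing the mixtures term by term shows that $|p_\theta|/p_{\theta^*}$ for $\theta\in U$, and $p_{\theta^*}/p_\theta$ for real $\theta\in U$, are at most $\exp(4C_0\rho(1+\|x\|^2))$. Let $M(x)$ be twice this bound. Since the law of $X$ is a finite Gaussian mixture, $\E M(X)^{16}<\infty$ for small $\rho$. Both assumptions hold, and Theorem~\ref{thm:main}(ii) gives the first claim.

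For the symmetric mixture with $\theta^*=0$, we have $1+G_\theta(x)=e^{-\|\theta\|^2/2}\cosh(\theta^\top x)$. Hence $\sigma(\theta)^2=\cosh(\|\theta\|^2)-1\ge\|\theta\|^4/2$. By \eqref{eq:pop}, $n\sigma(\that)^2=2nK(\that)+o_P(1)$, which gives the last claim. \qed

\end{document}
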